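\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{Extrapolating from finitely many copies in $s$-hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $s$-hypothesis testing tasks of Salzmann and Datta connect asymmetric ($s=0$) and symmetric ($s=1$) discrimination of two quantum states. Their error exponents $\xi_s$ cannot increase under channels. We ask whether this monotonicity survives when one pair of states is merely at least as easy to discriminate as another, in all of these tasks and for every number of copies up to $k$. This is known to suffice at $s=0$. We show that it fails for every $s>0$ and every $k$, and we determine by how much, for finite-dimensional states. At $s=1$ we find the exact trade-off between the two exponents, which is given by an elliptic integral. For every $s>0$ we find the supremum of their difference, which is $\log(4/\pi)/k$ at $s=1$, and the sharp rate at which their ratio can diverge when the exponents are small. We then allow qubits that carry a continuous classical label. In this setting we construct two pairs whose errors are ordered in any prescribed way at each of $n=1,\dots,k$ copies, with exact equality allowed, and whose exponents differ for every $s>0$.
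\end{abstract}

\section{Introduction}

An observer, Bob, holds a quantum system which was prepared either in the state $\rho$ (the \emph{null hypothesis}) or in the state $\sigma$ (the \emph{alternative}). We write $X=(\rho,\sigma)$ and $X^{\otimes n}=(\rho^{\otimes n},\sigma^{\otimes n})$. Systems are finite-dimensional unless stated otherwise, and logarithms are natural. A test $0\le\Lambda\le\1$ has type I error $\alpha(\Lambda)=\Tr((\1-\Lambda)\rho)$ and type II error $\beta(\Lambda)=\Tr(\Lambda\sigma)$.

If Bob keeps the type I error below a constant, the best decay rate of the type II error in $n$ is the Umegaki relative entropy $D(\rho\|\sigma)$ \cite{HP,ON}. If he weights the two errors equally, the best rate is the quantum Chernoff divergence \cite{ACM,NS}. Salzmann and Datta \cite{SD} joined these two settings by \emph{$s$-hypothesis testing}, whose minimal error is
\begin{equation}
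Q_C^{(s)}(X):=\min\big\{\beta(\Lambda)\,\big|\,\alpha(\Lambda)\le C\beta(\Lambda)^s,\ 0\le\Lambda\le\1\big\},\qquad Q^{(s)}:=Q^{(s)}_1 .
\end{equation}
They proved that for all $s,C>0$
\begin{equation}\label{eq:xi}
\lim_{n\to\infty}\frac{-\log Q_C^{(s)}(X^{\otimes n})}{n}=\xi_s(X):=\sup_{0<\alpha<1}\frac{-\log Z_\alpha(X)}{w_s(\alpha)},
\end{equation}
where
\[
Z_\alpha(X):=\Tr(\rho^\alpha\sigma^{1-\alpha}),\qquad w_s(\alpha):=1-\alpha+s\alpha .
\]
Here $\xi_1$ is the Chernoff divergence and $\xi_0=D$. They also proved the data-processing inequality: $\xi_s(Y)\le\xi_s(X)$ whenever the pair $Y$ is the image of $X$ under a channel.

A feature of this interpolation, stressed in \cite{SD}, is that it exists at each finite $n$ as well as in the limit. We can therefore compare the two levels. Write $X\succeq_k Y$ if
\begin{equation}
Q^{(r)}(X^{\otimes n})\le Q^{(r)}(Y^{\otimes n})\qquad\text{for all $r>0$ and all $n=1,\dots,k$.}
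\end{equation}
By Lemma~\ref{lem:order} below, this says that, with at most $k$ copies, Bob can match for $X$ any combination of type I and type II errors that he can achieve for $Y$. This leads to the following question.

\smallskip
\noindent\emph{Does $X\succeq_kY$ imply $\xi_s(Y)\le\xi_s(X)$? If not, how large can $\xi_s(Y)$ be?}
\smallskip

In three cases a single copy is known to suffice. If both pairs are commuting \cite{Bla}, or both are pairs of qubit states \cite{AU}, then $X\succeq_1Y$ already provides a channel taking $X$ to $Y$. In general there is no such channel \cite{Mat}. Nevertheless, at $s=0$ the answer is positive for all pairs, because Frenkel's formula \cite{Fre}, recalled in \eqref{eq:frenkel}, expresses $D$ through the one-copy errors. We show that for general pairs and $s>0$ no finite number of copies suffices, and we give sharp bounds on the failure.

Let us describe the closest earlier work. The relation $\succeq_1$ is the order of quantum relative Lorenz curves \cite{BG}; see \cite{Gour} for the special position of $D$ among the additive quantities that respect it. Hirche and Tomamichel \cite{HT} built R\'enyi divergences from the one-copy errors and showed that, for orders below one, they regularise to the Petz divergences. We denote the underlying quantity by $M_\alpha$, see \eqref{eq:M}. It satisfies
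\begin{equation}\label{eq:known}
\Gamma(1+\alpha)\Gamma(2-\alpha)\,Z_\alpha\le M_\alpha\le Z_\alpha .
\end{equation}
The upper bound is due to Beigi, Hirche and Tomamichel \cite{BHT}. The lower bound follows by integrating the harmonic-mean bound of Cheng and Liu \cite[Theorem 4.2]{CL}. Nuradha et al.\ \cite{NBH} determined the limiting bounded correction to the regularisation for non-commuting states.

Thus the existence of some failure at $k=1$ is implicit in these works, and the upper bound in part 2 of Theorem~\ref{thm:main} can be deduced from \eqref{eq:known}. We add three things. The first is a sharp nonlinear improvement of the lower bound in \eqref{eq:known}, which is needed to obtain the exact trade-off. The second is a family of matching examples that satisfy the constraints at all $n\le k$ simultaneously. The third is the construction in Theorem~\ref{thm:pattern}.

\subsection*{Main results and layout of the paper}

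For $k\in\N$ and $s,x>0$ let
\begin{equation}\label{eq:R}
R_{s,k}(x):=\sup\big\{\xi_s(Y)\,\big|\,X\succeq_kY,\ \xi_s(X)\le x\big\},
\end{equation}
where $X$ and $Y$ range over pairs of states of arbitrary finite dimensions. A positive answer to our question would mean $R_{s,k}(x)=x$.

\begin{itemize}
\item Our main result evaluates $R_{s,k}$ exactly for $s=1$, and at both ends of the range of $x$ for every $s>0$.

\begin{theorem}\label{thm:main}
Let $k\in\N$ and $s>0$.
\begin{enumerate}
\item For every $x>0$, with $u=e^{-kx}$,
\begin{equation}\label{eq:elliptic}
R_{1,k}(x)=-\frac1k\log\int_0^{\pi/2}\frac{u\cos^2\theta}{\sqrt{1-u\sin^2\theta}}\,d\theta .
\end{equation}
\item For every $x>0$ we have $0<R_{s,k}(x)-x\le\Delta_s/k$, and the difference tends to $\Delta_s/k$ as $x\to\infty$. Here
\[
\Delta_s:=\sup_{0<\alpha<1}\frac{-\log\big(\Gamma(1+\alpha)\Gamma(2-\alpha)\big)}{w_s(\alpha)},\qquad\Delta_1=\log\frac4\pi .
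\]
\item As $x\to0$,
\[
R_{s,k}(x)=(1+o(1))\,\frac{\min\{1,s\}}{(1+\sqrt s)^2}\;x\log\frac1x .
\]
\end{enumerate}
All three statements remain true if, in \eqref{eq:R}, $X$ is restricted to full-rank qutrit states and $Y$ to commuting full-rank states.
\end{theorem}

By part 3, a pair that is at least as easy to discriminate up to $k$ copies can have an exponent that is smaller by an arbitrarily large factor. Theorem~\ref{thm:main} is proved in Section~\ref{sec:reversal}.

\item The upper bounds rest on Theorem~\ref{thm:ineq} in Section~\ref{sec:ineq}: among all pairs with a given value of $Z_\alpha$, pure states minimise $M_\alpha$.

\item In Section~\ref{sec:pattern} we consider \emph{labelled qubit pairs}. Here Bob receives a classical label, which may take a continuum of values, together with a qubit whose state is pure given the label and the hypothesis.

\begin{theorem}\label{thm:pattern}
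Let $k\in\N$ and $\epsilon_1,\dots,\epsilon_k\in\{-1,0,1\}$. There are labelled qubit pairs $X,Y$ such that
\[
\operatorname{sgn}\Big(Q_C^{(s)}(Y^{\otimes n})-Q_C^{(s)}(X^{\otimes n})\Big)=\epsilon_n\qquad\text{for all $s,C>0$ and $n=1,\dots,k$,}
\]
while $\xi_s(X)<\xi_s(Y)<\infty$ for every $s>0$.
\end{theorem}

For such pairs, even exact knowledge of all errors up to $k$ copies determines none of the exponents with $s>0$, and the easier pair can change with each added copy. Corollary~\ref{cor:finite} gives a finite-dimensional version of the first assertion, in which the errors agree to any desired relative accuracy.
\end{itemize}

We do not determine $R_{s,k}(x)$ exactly for $s\ne1$ and intermediate $x$; Lemma~\ref{lem:bounds} gives upper and lower bounds. Nor do we give a quantitative lower bound on the gap in Theorem~\ref{thm:pattern}.

\section{A sharp relation between one-copy errors and $Z_\alpha$}\label{sec:ineq}

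For positive semi-definite $A,B$ let
\[
\err(A,B):=\min_{0\le\Lambda\le\1}\big(\Tr((\1-\Lambda)A)+\Tr(\Lambda B)\big)=\Tr A-\Tr(A-B)_+ .
\]
This function is symmetric, homogeneous, jointly concave and additive over direct sums, and it does not decrease under channels. For unit vectors with $|\langle\psi|\phi\rangle|^2=u$,
\begin{equation}\label{eq:pure}
\err\big(p\kb\psi,q\kb\phi\big)=\tfrac12\Big(p+q-\sqrt{(p+q)^2-4pqu}\Big).
\end{equation}
The \emph{error function} of $X=(A,B)$ is $e_X(t):=\err(A,tB)$ for $t>0$. For states, $0\le e_X(t)\le\min\{1,t\}$. We first show that it carries the same information as the family $Q^{(s)}(X)$.

\begin{lemma}\label{lem:order}
Let $X,Y$ be pairs of states. For all $s,C>0$,
\begin{equation}\label{eq:Qe}
Q_C^{(s)}(X)=\min\big\{b\ge0\,\big|\,Cb^s+tb\ge e_X(t)\text{ for all }t>0\big\}.
\end{equation}
Moreover, $e_X\le e_Y$ if and only if $X\succeq_1Y$. If $e_X(t)<e_Y(t)$ for all $t>0$, then $Q_C^{(s)}(X)<Q_C^{(s)}(Y)$ for all $s,C>0$.
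\end{lemma}

\begin{proof}
Let $\cR_X$ be the set of $(a,b)$ such that some test has $\alpha(\Lambda)\le a$ and $\beta(\Lambda)\le b$. It is closed and convex. Its supporting half-planes are $a\ge0$, $b\ge0$ and $a+tb\ge e_X(t)$ for $t>0$. So the right-hand side of \eqref{eq:Qe} is the least $b$ with $(Cb^s,b)\in\cR_X$, and it is at most $Q_C^{(s)}(X)\le1$. Conversely, take a test with $\alpha(\Lambda)\le Cb^s$ and $\beta(\Lambda)\le b\le1$. Mixing it with $\1$ raises the type II error to $b$ without raising the type I error. This proves \eqref{eq:Qe}, and hence $e_X\le e_Y$ implies $X\succeq_1Y$.

Suppose $X\succeq_1Y$ and $(a,b)\in\cR_Y\cap(0,1)^2$. For $s=\log a/\log b$ we have $Q^{(s)}(X)\le Q^{(s)}(Y)\le b$, so $(a,b)=(b^s,b)\in\cR_X$. Such points are dense in the convex set $\cR_Y\cap[0,1]^2$, which contains $(\frac12,\frac12)$. Thus $e_X\le e_Y$.

Finally, if $e_X<e_Y$ everywhere, then $b=Q_C^{(s)}(Y)$ is positive and $(Cb^s,b)$ lies on no supporting line of $\cR_X$. It is therefore an interior point of $\cR_X$, and $b$ can be decreased.
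\end{proof}

From now on we abbreviate $\lambda:=\alpha(1-\alpha)$. For $0<\alpha<1$ define
\begin{equation}\label{eq:M}
M_\alpha(X):=\lambda\int_0^\infty e_X(t)\,t^{\alpha-2}\,dt .
\end{equation}
Since $\lambda\int_0^\infty\min\{p,tq\}t^{\alpha-2}dt=p^\alpha q^{1-\alpha}$, classical pairs satisfy $M_\alpha=Z_\alpha$. By uniqueness of the Mellin transform, the numbers $M_\alpha(X)$, $0<\alpha<1$, determine the continuous function $e_X$.

The following functions will describe pure states. For $0\le u\le1$ and $y\ge0$ put
\begin{equation}
a_m:=\lambda\,\frac{\Gamma(m-\alpha)\Gamma(m-1+\alpha)}{m!\,(m-1)!},\qquad
h_\alpha(u):=\sum_{m\ge1}a_mu^m,\qquad
g_\alpha(y):=-\log h_\alpha(e^{-y})-y .
\end{equation}
Note that $a_m>0$ and $a_1=\Gamma(1+\alpha)\Gamma(2-\alpha)$.

\begin{lemma}[Properties of $h_\alpha$]\label{lem:h}
Let $0<\alpha<1$.
\begin{enumerate}
\item The function $g_\alpha$ is continuous and strictly increasing, with $g_\alpha(0)=0$ and $g_\alpha(y)\to-\log a_1$ as $y\to\infty$.
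\item We have $h_\alpha(u)\ge h_{1/2}(u)$, and $h_{1/2}(u)$ is the integral in \eqref{eq:elliptic}. Likewise $a_1$ is smallest at $\alpha=\frac12$, where it equals $\pi/4$.
\item As $y\to0$, both $1-h_\alpha(e^{-y})$ and $g_\alpha(y)$ equal $\lambda y\log(1/y)+O(y)$, uniformly in $\alpha$.
\item The function $\varphi:=e^{-g_\alpha}$ satisfies $\varphi''-\varphi'=\lambda V\varphi$ on $(0,\infty)$, where $V(y):=1/(e^y-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using $(m-\alpha)(m-1+\alpha)=m(m-1)+\lambda$, induction gives
\[
A_m:=a_1+\dots+a_m=\frac{\Gamma(m+1-\alpha)\Gamma(m+\alpha)}{m!\,(m-1)!}.
\]
Hence $A_m\to1$ and $A_{m+1}/A_m=1+\lambda/(m(m+1))$, so that
\begin{equation}\label{eq:Am}
A_m=\prod_{j\ge m}\Big(1+\frac{\lambda}{j(j+1)}\Big)^{-1}.
\end{equation}
Part 1 follows from $\varphi(y)=\sum_ma_me^{-(m-1)y}$ and $\sum_ma_m=1$.

For $u<1$ we have $h_\alpha(u)=(1-u)\sum_mA_mu^m$. By \eqref{eq:Am}, each $A_m$ is smallest when $\lambda$ is largest, that is, at $\alpha=\frac12$. Expanding the square root in \eqref{eq:elliptic} and evaluating the beta integrals gives $\Gamma(m-\frac12)^2/(4\,m!\,(m-1)!)$ as the coefficient of $u^m$. This proves part 2.

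By \eqref{eq:Am}, $e^{-\lambda/m}\le A_m\le(1+\lambda/m)^{-1}$, so $1-A_m=\lambda/m+O(m^{-2})$ uniformly in $\alpha$. Inserting this into
\[
1-h_\alpha(u)=(1-u)\Big(1+\sum_{m\ge1}(1-A_m)u^m\Big)
\]
proves part 3. Finally, $m(m+1)a_{m+1}-m(m-1)a_m=\lambda a_m$. This is the identity $(e^y-1)(\varphi''-\varphi')=\lambda\varphi$, read coefficient by coefficient.
\end{proof}

\begin{theorem}\label{thm:ineq}
For every pair of states $X$ and every $0<\alpha<1$,
\begin{equation}\label{eq:ineq}
h_\alpha\big(Z_\alpha(X)\big)\le M_\alpha(X)\le Z_\alpha(X).
\end{equation}
The lower bound is attained by all pairs of pure states. More generally, if $|\langle\psi|\phi\rangle|^2=u$ and $p,q\ge0$, then
\begin{equation}\label{eq:Mpure}
M_\alpha\big(p\kb\psi,q\kb\phi\big)=p^\alpha q^{1-\alpha}h_\alpha(u).
\end{equation}
\end{theorem}

The upper bound is the result of \cite{BHT}; it comes out of the same computation. Keeping only the first term of $h_\alpha$ gives back \eqref{eq:known}.

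\medskip
\begin{proof}
We first expand $M_\alpha$ in a series with non-negative terms, for any pair $X=(A,B)$ of positive semi-definite operators. For such operators, with $D(A\|B)=\Tr A(\log A-\log B)$, Frenkel's formula \cite{Fre} reads, after a change of variables,
\begin{equation}\label{eq:frenkel}
D(A\|B)=\Tr(A-B)+\int_1^\infty\Big(\frac{\Tr(A-\gamma B)_+}{\gamma}+\frac{\Tr(B-\gamma A)_+}{\gamma^2}\Big)d\gamma .
\end{equation}
It gives
\[
-D(B\|A+B)=\Tr A-\int_0^\infty\frac{\Tr(A-rB)_+}{(1+r)^2}\,dr=\int_0^\infty\frac{\err(A,rB)}{(1+r)^2}\,dr .
\]
Exchanging $A$ and $B$ and substituting $r\to1/r$ gives the same integral for $-D(A\|A+B)$, with an extra factor $1/r$. We add the two identities and replace $B$ by $tB$ to obtain
\[
I(t):=\Tr\big[(A+tB)\log(A+tB)-A\log A-tB\log(tB)\big]=\int_0^\infty\frac{e_X(rt)}{r(1+r)}\,dr .
\]
Since $\int_0^\infty r^{-\alpha}(1+r)^{-1}dr=\Gamma(\alpha)\Gamma(1-\alpha)$, Tonelli's theorem yields
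\begin{equation}\label{eq:MI}
M_\alpha(X)=\frac{\lambda}{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^\infty I(t)\,t^{\alpha-2}\,dt .
\end{equation}

For $a,b>0$ let $F=A(A+a)^{-1}$ and $G=B(B+b)^{-1}$. The eigenvalues of $FG$ lie in $[0,1)$, and
\[
\1-FG=(A+a)^{-1}(bA+aB+ab)(B+b)^{-1}.
\]
Taking $-\log\det$ gives
\[
\sum_{m\ge1}\frac{\Tr(FG)^m}{m}=\Tr\log\Big(\1+\frac Aa\Big)+\Tr\log\Big(\1+\frac Bb\Big)-\Tr\log\Big(\1+\frac Aa+\frac Bb\Big).
\]
Set $b=a/t$ and integrate over $a$. For $z\ge0$ we have $\int_0^L\log(1+z/a)\,da=z\log L+z-z\log z+o(1)$ as $L\to\infty$. The terms linear in $z$ cancel, so the integral equals $I(t)$. In the variables $(a,b)$ the measure $t^{\alpha-2}\,da\,dt$ becomes $d\mu:=a^{\alpha-1}b^{-\alpha}\,da\,db$. Two beta integrals give, for $p,q\ge0$,
\begin{equation}\label{eq:beta}
\int\Big(\frac{p}{p+a}\Big)^m\Big(\frac{q}{q+b}\Big)^md\mu=\frac{m\,a_m\,\Gamma(\alpha)\Gamma(1-\alpha)}{\lambda}\;p^\alpha q^{1-\alpha}.
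\end{equation}
Let $\mu_m$ be $\mu$ divided by the constant on the right of \eqref{eq:beta}. Then \eqref{eq:MI} becomes
\begin{equation}\label{eq:series}
M_\alpha(X)=\sum_{m\ge1}a_mT_m,\qquad T_m:=\int\Tr(FG)^m\,d\mu_m .
\end{equation}
For the rank-one pair in \eqref{eq:Mpure}, equation \eqref{eq:beta} gives $T_m=p^\alpha q^{1-\alpha}u^m$. This proves \eqref{eq:Mpure}.

Now let $A,B$ be states. It suffices to show that $Z_\alpha^m\le T_m\le Z_\alpha$. The spectral decompositions of $A$ and $B$, together with \eqref{eq:beta}, give
\begin{equation}\label{eq:FmGm}
\int\Tr(F^mG^m)\,d\mu_m=Z_\alpha .
\end{equation}
Thus $T_1=Z_\alpha$, and $T_m\le Z_\alpha$ follows from the Lieb--Thirring inequality $\Tr(FG)^m\le\Tr(F^mG^m)$ \cite{Bha}.

For the lower bound let $m\ge2$. Let $p_i$ and $q_i$ be the eigenvalues of $A$ and $B$ in decreasing order. Those of $F$ and $G$ are $p_i/(p_i+a)$ and $q_i/(q_i+b)$, again in decreasing order, for all $a,b$. Denote the product of these two numbers by $\pi_i$. Let $\nu_i$ be the decreasingly ordered eigenvalues of $FG$, which are the squared singular values of $F^{1/2}G^{1/2}$. By Horn's theorem \cite{Bha}, the singular values of a product are log-majorised by the products of the ordered singular values of its factors. Hence
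\[
\Tr(F^mG^m)=\big\|F^{(m-1)/2}\,(F^{1/2}G^{1/2})\,G^{(m-1)/2}\big\|_2^2\le\sum_i\pi_i^{m-1}\nu_i .
\]
We integrate and apply H\"older's inequality jointly in $(i,a,b)$. By \eqref{eq:FmGm} and \eqref{eq:beta},
\[
Z_\alpha\le\Big(\int\sum_i\pi_i^m\,d\mu_m\Big)^{1-1/m}T_m^{1/m}
=\Big(\sum_ip_i^\alpha q_i^{1-\alpha}\Big)^{1-1/m}T_m^{1/m}\le T_m^{1/m},
\]
as required.
\end{proof}

\section{The largest reversal of the error exponents}\label{sec:reversal}

To match Theorem~\ref{thm:ineq} we need a classical pair whose $k$-th tensor power is almost as easy to discriminate as $k$ copies of two pure states, and none of whose first $k$ powers is easier than the corresponding power of the pure pair. We will see that pure states have the error function of a Gaussian signal observed for a random time. The next lemma, a Feynman--Kac computation, splits this time into independent pieces of decreasing size.

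\begin{lemma}\label{lem:times}
For every $\delta>0$ there are independent random variables $\tau_1,\tau_2,\dots$ with values in $[0,\infty)$ such that $\tau_i$ stochastically dominates $\tau_j$ whenever $i\le j$, and
\begin{equation}\label{eq:times}
-\log\E\,e^{-\lambda\tau_i}=g_\alpha(i\delta)-g_\alpha((i-1)\delta)\qquad\text{for all }0<\alpha<1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W_t=\delta+\sqrt2B_t-t$, with $B$ a standard Brownian motion. For $0\le\eta<\delta$ let $H_\eta$ be the first time at which $W$ hits $\eta$; it is almost surely finite. Fix $y\ge0$ and $\eta>0$. By It\^o's formula and part 4 of Lemma~\ref{lem:h}, the process
\[
\varphi(y+W_t)\exp\Big(-\lambda\int_0^tV(y+W_{t'})\,dt'\Big),
\]
stopped at $H_\eta$, is a local martingale. It takes values in $[0,1]$, so optional stopping applies. Letting $\eta\to0$ afterwards, we get
\[
\varphi(y+\delta)=\varphi(y)\,\E\,e^{-\lambda\tau(y)},\qquad\tau(y):=\int_0^{H_0}V(y+W_t)\,dt .
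\]
The variable $\tau(y)$ does not depend on $\alpha$. It is almost surely finite, because $a_1\le\varphi\le1$ and $a_1\to1$ as $\alpha\to0$. Since $V$ is decreasing, $\tau(y)$ is pathwise decreasing in $y$. Now take the $\tau_i$ independent, with $\tau_i$ distributed as $\tau((i-1)\delta)$.
\end{proof}

\begin{lemma}\label{lem:bounds}
For all $k\in\N$ and $s,x>0$,
\begin{equation}\label{eq:bounds}
\sup_{0<\alpha<1}\frac{g_\alpha(kx\min\{1,s\})}{k\,w_s(\alpha)}\;\le\;R_{s,k}(x)-x\;\le\;\sup_{0<\alpha<1}\frac{g_\alpha(kx\,w_s(\alpha))}{k\,w_s(\alpha)} .
\end{equation}
The lower bound also holds when $X$ is restricted to full-rank qutrit states and $Y$ to commuting full-rank states.
\end{lemma}

\begin{proof}
Let $X\succeq_kY$ and $\xi_s(X)\le x$, so that $Z_\alpha(X)\ge e^{-xw_s(\alpha)}$. By Lemma~\ref{lem:order} and Theorem~\ref{thm:ineq},
\begin{equation}\label{eq:chain}
Z_\alpha(Y)^k\ge M_\alpha(Y^{\otimes k})\ge M_\alpha(X^{\otimes k})\ge h_\alpha\big(e^{-kxw_s(\alpha)}\big).
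\end{equation}
This proves the upper bound. We now construct examples for the lower bound.

\smallskip
\emph{The quantum pair.} Put $y=x\min\{1,s\}$, $p=e^{-sx}$ and $q=e^{-x}$. Choose unit vectors $\psi,\phi$ in the span of $|0\rangle,|1\rangle$ with $|\langle\psi|\phi\rangle|^2=e^{-y}$, and let $X$ consist of the qutrit states
\[
\rho=pe^y\kb\psi+(1-pe^y)\kb2,\qquad\sigma=qe^y\kb\phi+(1-qe^y)\kb2 .
\]
The larger of $pe^y$ and $qe^y$ is $1$, so $\kb2$ occurs in at most one of the two states. Hence $Z_\alpha(X)=p^\alpha q^{1-\alpha}=e^{-xw_s(\alpha)}$ and $\xi_s(X)=x$. By \eqref{eq:Mpure},
\begin{equation}\label{eq:MX}
M_\alpha(X^{\otimes n})=(p^\alpha q^{1-\alpha})^ne^{-g_\alpha(ny)} .
\end{equation}

\emph{The classical pair.} For a random variable $T\ge0$ define a classical pair $\cG(p,q,T)$ as follows. Under the null hypothesis, with probability $p$, Bob sees $T$ and an independent standard normal variable. Under the alternative, with probability $q$, he sees $T$ and a normal variable of variance $1$ and mean $\sqrt{2T}$. In the remaining cases he is told the hypothesis. A Gaussian integral gives
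\begin{equation}\label{eq:MG}
M_\alpha(\cG(p,q,T))=Z_\alpha(\cG(p,q,T))=p^\alpha q^{1-\alpha}\,\E\,e^{-\lambda T}.
\end{equation}
The error function of $\cG(p,q,T)$ is the average over $T$ of the error functions for fixed $T$. These are non-increasing in $T$, because a smaller shift can be simulated from a larger one by rescaling and adding noise. So the error function does not increase when $T$ increases stochastically.

Fix $N\in\N$, apply Lemma~\ref{lem:times} with $\delta=y/N$, and keep every $k$-th piece:
\[
S:=\tau_k+\tau_{2k}+\dots+\tau_{Nk},\qquad Y:=\cG(p,q,S).
\]
We compare Mellin transforms using \eqref{eq:times}, \eqref{eq:MX} and \eqref{eq:MG}. This shows that $X^{\otimes n}$ and $Y^{\otimes n}$ have the same error functions as, respectively,
\[
\cG(p^n,q^n,\tau_1+\dots+\tau_{nN})\qquad\text{and}\qquad\cG(p^n,q^n,S_1+\dots+S_n),
\]
where the $S_i$ are independent copies of $S$. Both times are sums of $nN$ independent pieces. Match the copy of $\tau_{jk}$ in $S_i$ with $\tau_{(j-1)n+i}$. For $n\le k$ we have $(j-1)n+i\le jk$, so the first sum stochastically dominates the second. Thus
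\begin{equation}\label{eq:dom}
e_{X^{\otimes n}}\le e_{Y^{\otimes n}}\qquad(n=1,\dots,k).
\end{equation}
We also note that $e_{X^{\otimes n}}(t)\le\min\{p^n,tq^n\}<\min\{1,t\}$.

Fix $\alpha$. The numbers $d_i:=-\log\E\,e^{-\lambda\tau_i}$ are non-negative and non-increasing. Hence $k\sum_{j=1}^Nd_{jk}\ge\sum_{i=k+1}^{Nk}d_i$, and
\begin{equation}\label{eq:ZY}
-\log Z_\alpha(Y)\ge xw_s(\alpha)+\frac{g_\alpha(ky)-g_\alpha(ky/N)}{k}.
\end{equation}
The term $g_\alpha(ky/N)$ tends to zero as $N\to\infty$.

\smallskip
\emph{Finite dimension and full rank.} A classical R\'enyi divergence is the supremum of its values on finite partitions \cite[Theorem 2]{EH}. We may therefore coarse-grain $Y$ to a finite alphabet while changing $Z_\alpha(Y)$ arbitrarily little. This preserves \eqref{eq:dom}.

Next, mix both members of $Y$ with the uniform distribution, with a small weight $\eta$, and call the result $Y'$. Again $Z_\alpha$ changes arbitrarily little. Concavity and data processing give, for $n\le k$,
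\[
e_{Y'^{\otimes n}}(t)\ge\eta^n\min\{1,t\}+(1-\eta^n)\,e_{X^{\otimes n}}(t)>e_{X^{\otimes n}}(t).
\]
The likelihood ratio of $Y'$ is bounded above and away from zero. So, outside a compact subset of $(0,\infty)$, the left-hand side equals $\min\{1,t\}$, the largest possible value. On that compact set the strict inequality survives a small perturbation of $X$. A slightly depolarised version $X'$ of $X$ therefore has full rank and satisfies $X'\succeq_kY'$. Moreover $\xi_s(X')\le x$ by data processing. Together with \eqref{eq:ZY}, this proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s=1$ we have $w_1=1$, and the two sides of \eqref{eq:bounds} coincide. Part 1 then follows from part 2 of Lemma~\ref{lem:h}, as does the value of $\Delta_1$. Part 2 follows from \eqref{eq:bounds} and part 1 of Lemma~\ref{lem:h}.

For part 3, note that
\begin{equation}\label{eq:sqrt}
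\sup_{0<\alpha<1}\frac{\lambda}{w_s(\alpha)}=\sup_{0<\alpha<1}\Big(\frac1\alpha+\frac s{1-\alpha}\Big)^{-1}=\frac1{(1+\sqrt s)^2}.
\end{equation}
The lower bound follows from \eqref{eq:bounds}, \eqref{eq:sqrt} and part 3 of Lemma~\ref{lem:h}.

The upper bound needs one more step. Let $X\succeq_kY$ and $\xi_s(X)\le x$, and put $d(t):=\min\{1,t\}-e_{X^{\otimes k}}(t)\ge0$. Then
\[
1-M_\alpha(X^{\otimes k})=\lambda\int_0^\infty d(t)\,t^{\alpha-2}\,dt .
\]
The canonical purifications of $\rho^{\otimes k}$ and $\sigma^{\otimes k}$ have squared overlap $u=Z_{1/2}(X)^{2k}\ge1-(1+s)kx$. Fix $\eta>0$. By data processing and \eqref{eq:pure}, for $|\log t|\ge\eta$,
\[
d(t)\le\tfrac12\Big(\sqrt{(1-t)^2+4t(1-u)}-|1-t|\Big)\le\frac{t(1-u)}{|1-t|}\le\frac{(1+s)kx}{1-e^{-\eta}}\min\{1,t\}.
\]
This range of $t$ therefore contributes $O(x)$ to $1-M_\alpha(X^{\otimes k})$, uniformly in $\alpha$. Now fix $\gamma\in(0,1)$. For $|\log t|<\eta$ we have $t^{\alpha-2}\le e^\eta t^{\gamma-2}$. Hence
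\[
1-M_\alpha(X^{\otimes k})\le\frac{e^\eta\lambda}{\gamma(1-\gamma)}\big(1-M_\gamma(X^{\otimes k})\big)+O(x)\le e^\eta\lambda\,w_s(\gamma)\,kx\log\frac1x+O(x).
\]
The second step uses the last inequality of \eqref{eq:chain} at order $\gamma$, and part 3 of Lemma~\ref{lem:h}. The implied constants depend only on $s,k,\eta,\gamma$. Since $Z_\alpha(Y)^k\ge M_\alpha(X^{\otimes k})$, equation \eqref{eq:sqrt} gives
\[
\limsup_{x\to0}\frac{R_{s,k}(x)}{x\log(1/x)}\le\frac{e^\eta\,w_s(\gamma)}{(1+\sqrt s)^2}.
\]
Let $\eta\to0$ and use $\inf_\gamma w_s(\gamma)=\min\{1,s\}$.

All lower bounds came from Lemma~\ref{lem:bounds}, so they also hold for the restricted supremum.
\end{proof}

\begin{remark}
The function $-\log(\Gamma(1+\alpha)\Gamma(2-\alpha))$ is concave, vanishes at $\alpha=1$ and has slope $-1$ there. Hence $\Delta_s\to1$ as $s\to0$, although no reversal is possible at $s=0$. The continuity of $\xi_s$ at $s=0$, proved in \cite{SD} for each fixed pair, thus does not extend to the worst-case reversal.
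\end{remark}

\section{Prescribing the order of the errors at each number of copies}\label{sec:pattern}

A labelled qubit pair consists of two probability densities $p(\omega),q(\omega)$ on a space of labels, and qubit states $\psi_\omega,\phi_\omega$ with squared overlap $u(\omega)$. Bob sees the labels of all copies and may measure the qubits jointly. All definitions carry over, with the trace including integration over the labels.

Lemma~\ref{lem:order} holds with the same proof, since $\cR_X$ is closed by weak-$*$ compactness of the set of tests. The error function is the integral of \eqref{eq:pure}, with $tq$ in place of $q$. Overlaps multiply under tensor products, so \eqref{eq:Mpure} gives
\begin{equation}\label{eq:moments}
M_\alpha(X^{\otimes n})=\sum_{m\ge1}a_m\Big(\int p^\alpha q^{1-\alpha}u^m\,d\omega\Big)^n,\qquad Z_\alpha(X)=\int p^\alpha q^{1-\alpha}u\,d\omega .
\end{equation}

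\begin{remark}
Equation \eqref{eq:xi} remains valid for labelled qubit pairs with $x:=\xi_s(X)<\infty$. Indeed, \eqref{eq:pure} lies between $\frac12u\min\{p,q\}$ and $u\min\{p,q\}$. Apply Chernoff's classical theorem \cite{Che} to the finite measures with densities $e^{sx}up$ and $e^xuq$. For $n$ copies it gives
\[
\min_\Lambda\big(e^{nsx}\alpha(\Lambda)+e^{nx}\beta(\Lambda)\big)=e^{o(n)}\Big(\inf_{0<\gamma<1}e^{xw_s(\gamma)}Z_\gamma(X)\Big)^n=e^{o(n)} .
\]
By the description of $Q^{(s)}_C$ in the proof of Lemma~\ref{lem:order}, this means $Q_C^{(s)}(X^{\otimes n})=e^{-nx+o(n)}$.
\end{remark}

For each $\alpha$, equation \eqref{eq:moments} presents $M_\alpha(X^{\otimes n})$ as the $n$-th moment of a probability distribution whose rightmost atom is at $Z_\alpha(X)$. We will move this atom while controlling the first $k$ moments. This must be done holomorphically in $\alpha$, and in such a way that the result comes from positive densities.

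Let $\cA$ be the real Banach algebra of bounded holomorphic functions on the strip $-\frac12<\operatorname{Re}\alpha<\frac32$ that are real on the real axis, with the supremum norm. For $f:\R\to\R$ write
\[
\widehat f(\alpha):=\int_\R e^{(\alpha-1/2)\ell}f(\ell)\,d\ell .
\]
Call a function $[0,1]\to\R$ a \emph{positive transform} if it equals $\widehat f$ for a bounded, continuous, everywhere positive $f$. By convolution, products of positive transforms are positive transforms. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mult}
Let $\chi_1,\dots,\chi_r\in\cA$ be strictly positive on $[-\frac14,\frac54]$. Then there is a positive transform $K$ such that every $K\chi_i$ is a positive transform, $K'(\alpha)\to-\infty$ as $\alpha\downarrow0$, and $K'(\alpha)\to+\infty$ as $\alpha\uparrow1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
\emph{Solving the moment equations.} Since $|\Gamma(z)|\le\Gamma(\operatorname{Re}z)$ for $\operatorname{Re}z>0$, the functions $a_1$ and $\tilde a_m:=a_m/\lambda$ for $m\ge2$ belong to $\cA$. By log-convexity of $\Gamma$,
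\[
\|\tilde a_m\|\le\frac{\Gamma(m+\frac12)\Gamma(m-\frac32)}{m!\,(m-1)!}=O(m^{-2}).
\]
Each $\tilde a_m$ is positive on $(-\frac12,\frac32)$. The functions $e^{-\lambda}$ and $\lambda e^{-\lambda}$ also belong to $\cA$, because $\operatorname{Re}\lambda\ge(\operatorname{Im}\alpha)^2-\frac34$ on the strip.

Put $v_m:=2^{1-m}$. For unknowns $\zeta\in\cA$ and $\mathbf r\in\cA^k$, consider the polynomials
\[
P(v):=\sum_{j=0}^kv^j,\qquad
\widetilde P(v):=P(v)-\lambda e^{-\lambda}\zeta+(1-v)\sum_{j=1}^kr_jv^{j-1}=:\sum_{j=0}^kc_jv^j,
\]
and define
\[
\Phi_n(\mathbf r,\zeta):=\frac1\lambda\sum_{m\ge1}a_m\big(\widetilde P(v_m)^n-P(v_m)^n\big),\qquad n=1,\dots,k .
\]
Each $\Phi_n$ is a polynomial in $(\mathbf r,\zeta)$ with coefficients in $\cA$ and no constant term. For the terms with $m\ge2$ this follows from $\sum_m\|\tilde a_m\|<\infty$. For $m=1$ it follows from $\widetilde P(1)-P(1)=-\lambda e^{-\lambda}\zeta$, which cancels the factor $1/\lambda$.

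The derivative of $\Phi=(\Phi_1,\dots,\Phi_k)$ with respect to $\mathbf r$ at the origin is the matrix
\[
J_{nj}=n\sum_{m\ge2}\tilde a_m(1-v_m)P(v_m)^{n-1}v_m^{j-1}.
\]
By the Cauchy--Binet and Vandermonde formulas, its determinant $\Theta\in\cA$ is
\[
\Theta=k!\sum_{2\le m_1<\dots<m_k}\ \prod_i\tilde a_{m_i}(1-v_{m_i})\prod_{i<j}\big(P(v_{m_i})-P(v_{m_j})\big)(v_{m_i}-v_{m_j}).
\]
As $P$ is strictly increasing on $[0,1]$, $\Theta$ is positive on $(-\frac12,\frac32)$.

The determinant need not be invertible in $\cA$, so we use the substitution from Tougeron's implicit function theorem \cite{Tou}. For $\eta\in\R$ and $\mathbf y\in\cA^k$ put
\[
\zeta=\eta\,\Theta^2,\qquad\mathbf r=\Theta\operatorname{adj}(J)\,\mathbf y,
\]
where $\operatorname{adj}(J)$ is the adjugate matrix. Then $J\mathbf r=\Theta^2\mathbf y$. Every other monomial of $\Phi$ contains $\zeta$ or is at least quadratic in $\mathbf r$, so it too has a factor $\Theta^2$. Therefore
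\[
\Phi=\Theta^2\big(\mathbf y+\Psi(\mathbf y,\eta)\big),
\]
where $\Psi$ is a polynomial map with coefficients in $\cA$, each of whose monomials contains $\eta$ or is at least quadratic in $\mathbf y$. By the implicit function theorem in $\cA^k$, the equation $\mathbf y+\Psi(\mathbf y,\eta)=\eta(\epsilon_1,\dots,\epsilon_k)$ has a solution for small $\eta$, and this solution tends to zero with $\eta$. Fix $\eta>0$ so small that $\|c_j-1\|\le\frac12$ for all $j$. We have obtained
\begin{equation}\label{eq:solved}
\Phi_n=\eta\,\epsilon_n\Theta^2\quad(n=1,\dots,k),\qquad\widetilde P(1)=P(1)-\eta\,\lambda e^{-\lambda}\Theta^2 .
\end{equation}

\emph{Constructing the pairs.} Apply Lemma~\ref{lem:mult} to $c_0,\dots,c_k,\Theta^2$, and write $Kc_j=\widehat f_j$ with $f_j>0$. The pair $Y$ has labels $(j,\ell)\in\{0,\dots,k\}\times\R$, with
\[
p(j,\ell)=2^je^{\ell/2}f_j(\ell),\qquad q(j,\ell)=2^je^{-\ell/2}f_j(\ell),\qquad u(j,\ell)=2^{-j},
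\]
and with qubit states that depend only on $j$ and the hypothesis. Define $X$ in the same way, with every $c_j$ replaced by $1$. After multiplying $K$ by a small constant, all four densities have mass at most $1$. The remaining mass goes to two extra labels, one occurring only under the null hypothesis and the other only under the alternative. They contribute nothing to \eqref{eq:moments}.

The integral $\int p^\alpha q^{1-\alpha}u^m\,d\omega$ equals $K\widetilde P(v_m)$ for $Y$ and $KP(v_m)$ for $X$. By \eqref{eq:M}, \eqref{eq:moments} and \eqref{eq:solved},
\[
\int_0^\infty\big(e_{Y^{\otimes n}}(t)-e_{X^{\otimes n}}(t)\big)t^{\alpha-2}\,dt=\eta\,\epsilon_n\,K^{n-1}\cdot K\Theta^2\qquad(0<\alpha<1,\ n\le k).
\]
The left-hand side is the transform of the continuous function $\ell\mapsto e^{-\ell/2}\big(e_{Y^{\otimes n}}(e^\ell)-e_{X^{\otimes n}}(e^\ell)\big)$. The right-hand side is $\epsilon_n$ times a positive transform. By uniqueness, $e_{Y^{\otimes n}}(t)-e_{X^{\otimes n}}(t)$ has sign $\epsilon_n$ for every $t>0$. Lemma~\ref{lem:order} now gives the claimed signs for $Q_C^{(s)}$.

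\smallskip
\emph{Comparing the exponents.} The functions $Z_\alpha(X)=KP(1)$ and $Z_\alpha(Y)=K\widetilde P(1)$ extend to positive continuous functions on $[0,1]$, so both exponents are finite. By \eqref{eq:solved}, $Z_\alpha(Y)<Z_\alpha(X)$ for $0<\alpha<1$. For every $s>0$, the derivative of $-\log Z_\alpha(X)/w_s(\alpha)$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Its maximum is therefore attained inside $(0,1)$, and evaluating there gives $\xi_s(Y)>\xi_s(X)$.
\end{proof}

We finish by returning to finite dimensions.

\begin{corollary}\label{cor:finite}
For all $k\in\N$ and $s>0$ there is $c>0$ with the following property. For every $\eta>0$ there are finite-dimensional pairs $X,Y$ with $\xi_s(X)+c\le\xi_s(Y)<\infty$ and
\[
e^{-\eta}\le\frac{e_{Y^{\otimes n}}(t)}{e_{X^{\otimes n}}(t)}\le e^\eta\qquad\text{for all $t>0$ and $n=1,\dots,k$.}
\]
\end{corollary}

By \eqref{eq:Qe}, the errors $Q_C^{(r)}$ of these pairs agree up to a factor $e^{\eta\max\{1,1/r\}}$ for $n\le k$. For commuting pairs, in contrast, the case $n=1$ alone would force $|\xi_s(X)-\xi_s(Y)|\le\eta/\min\{1,s\}$, since $M_\alpha=Z_\alpha$.

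\medskip
\begin{proof}
Take the pairs $X,Y$ constructed above with $\epsilon_1=\dots=\epsilon_k=0$, and put $c=(\xi_s(Y)-\xi_s(X))/2$. Choose successively finer finite partitions of $\R$ into intervals that together generate the Borel sets. Replacing $\ell$ by its cell in the $i$-th partition gives finite-dimensional pairs $X_i,Y_i$.

By data processing and martingale convergence, $Z_\alpha(X_i)\downarrow Z_\alpha(X)$ and $e_{X_i^{\otimes n}}(t)\downarrow e_{X^{\otimes n}}(t)$. In particular $\xi_s(X_i)\uparrow\xi_s(X)$. By \eqref{eq:pure} and dominated convergence, each of these error functions, divided by $\min\{1,t\}$, extends to a positive continuous function on $[0,\infty]$. Its values at $0$ and $\infty$ are $(\int uq)^n$ and $(\int up)^n$, where the integrals run over the labels $(j,\ell)$. These values do not depend on $i$. By Dini's theorem, $e_{X_i^{\otimes n}}/e_{X^{\otimes n}}\to1$ uniformly in $t$.

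The same statements hold for $Y$. Since $e_{X^{\otimes n}}=e_{Y^{\otimes n}}$ for $n\le k$, the pairs $X_i,Y_i$ have the required properties for large $i$.
\end{proof}

\appendix
\section{A common multiplier that makes transforms positive}\label{app}

Lemma~\ref{lem:mult} is a continuous analogue of P\'olya's theorem \cite{Pol}, by which a form that is positive on the simplex acquires positive coefficients after multiplication by a suitable polynomial.

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Add the constant function $1$ to the list, and let $\chi$ be any member of it. The function $e^{-\lambda}\chi$ has Gaussian decay in $\operatorname{Im}\alpha$, uniformly on the strip. By Cauchy's theorem,
\[
\nu(\ell):=\frac1{2\pi}\int_\R e^{-(\theta+i\tau)\ell}\,(e^{-\lambda}\chi)\big(\tfrac12+\theta+i\tau\big)\,d\tau
\]
does not depend on $\theta\in(-1,1)$. This function is real and continuous, and taking $\theta=\pm\frac78$ shows that $\nu(\ell)=O(e^{-7|\ell|/8})$. By Fourier inversion, $\widehat\nu=e^{-\lambda}\chi$ on $[-\frac14,\frac54]$. In particular $\widehat\nu$ has a positive minimum on this interval.

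For $L>0$ let $\kappa(\ell):=\cosh(\ell/L)^{-3L/4}$ and $\theta(\ell):=\frac34\tanh(\ell/L)$. Then $(\log\kappa)'=-\theta$ and $-\frac3{4L}\le(\log\kappa)''\le0$. Taylor's theorem gives
\[
\Big(1-\frac{3z^2}{8L}\Big)e^{\theta(\ell)z}\le\frac{\kappa(\ell-z)}{\kappa(\ell)}\le e^{\theta(\ell)z},
\]
and consequently
\[
\Big|\frac{(\kappa*\nu)(\ell)}{\kappa(\ell)}-\widehat\nu\big(\tfrac12+\theta(\ell)\big)\Big|\le\frac3{8L}\int_\R z^2e^{3|z|/4}|\nu(z)|\,dz .
\]
The integral is finite and does not depend on $\ell$ or $L$. For large $L$, therefore, $\kappa*\nu$ is everywhere positive, simultaneously for all members of the finite list.

Let $\kappa_0(\ell):=e^{-|\ell|/2}/(1+\ell^2)$ and $K:=\widehat\kappa_0\,\widehat\kappa\,e^{-\lambda}$. Then $K\chi$ is the transform of $\kappa_0*\kappa*\nu$, which is bounded, continuous and positive. The choice $\chi=1$ shows that $K$ itself is a positive transform. The factor $\widehat\kappa\,e^{-\lambda}$ is smooth and positive on a neighbourhood of $[0,1]$. The factor $\widehat\kappa_0$ is positive and continuous on $[0,1]$. Its derivative tends to $-\infty$ at $0$ and to $+\infty$ at $1$, because $\int_0^\infty\ell\,(1+\ell^2)^{-1}d\ell$ diverges. Hence $K'$ has the stated limits.
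\end{proof}

\end{document}
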